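# Sharp Trade-offs Between Movement and Efficiency in Regular Models, with Application to Online Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The online sliced inverse regression of Cai, Li and Zhu (2020) is built from updates of order $t^{-3/2}$, whereas the batch estimate moves by order $t^{-1}$ at the $t$-th observation. We determine the statistical price of moving slowly. The setting is an i.i.d. stream from a regular model of fixed dimension, such as a normal inverse model with equally likely slices. Risk and movement are measured by logarithmic time averages, and the lower bounds hold for every learner, almost surely, at almost every parameter. Let $\sigma^2$ be the efficient risk. If a learner has finite limiting risk $R$ and finite limiting squared speed $V$, then $R>\sigma^2$ and $V\ge\sigma^2$, and $4V(R-\sigma^2)\ge R^2$ whenever $R\le2\sigma^2$. These bounds are attained. In the normal inverse model, the averaged kernel matrix of Cai, Li and Zhu gives the slowest possible learner, at twice the batch risk. We also bound the squared speed below by the Fisher information of the noise that the learner adds to the efficient limit. Finally, in the information norm, we find the exact trade-offs for path length and for the number of revisions, in every dimension and with matching algorithms.

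**Keywords:** Dimension reduction, efficiency, lower bound, movement cost, online learning, sliced inverse regression.

## 1. Introduction

When a dimension reduction is learned from a data stream, every change in it is passed on to the models that use the reduced covariates. It is therefore desirable that the estimate be both accurate and steady. Let $Y$ be a response and $\mathbf x\in\mathbb R^p$ the covariates. The central subspace is the smallest space $\mathrm{span}(\mathbf B)$, with $\mathbf B\in\mathbb R^{p\times K}$, such that $Y$ and $\mathbf x$ are independent given $\mathbf B^\top\mathbf x$. Sliced inverse regression (Li, 1991) estimates it by the leading eigenspace of a kernel matrix.

Cai, Li and Zhu (2020) update this matrix recursively and propose two ways to follow its eigenspace. One applies perturbation theory to the average of all past kernel estimates. The other takes a gradient step of size proportional to $1/t$ on the current kernel estimate. Both apply a gain of order $1/t$ to an input that is already root-$t$ consistent, which produces increments of order $t^{-3/2}$. Such increments are summable, and summability drives the quasi-martingale argument in that paper. The authors also report accuracy close to that of the batch learner. We ask whether any learner can have both properties.

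Our results are asymptotic and concern i.i.d. data of fixed dimension. They require an asymptotically linear batch estimate with a Bernstein–von Mises property. We verify this for sliced inverse regression in a normal inverse model with equally likely slices. The lower bounds hold at almost every parameter and place no limit on memory or computation.

First, no learner whose root mean square steps are $O(t^{-3/2})$ is efficient, and we find the exact frontier between risk and squared speed. In the normal inverse model, the eigenspace of the averaged kernel is the slow endpoint of this frontier. For $K=1$, the gradient learner traces the frontier, provided that it converges and its effective gain is at least one. With distinct eigenvalues and $K\ge2$, the same provisos put it strictly above the frontier, and a weighted kernel average improves on it. Second, a learner of finite squared speed must add a noise of finite Fisher information to the efficient limit. Third, we find the exact frontiers for path length and for the number of revisions, which are both attained by threshold rules.

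Bounds on risk alone at almost every parameter are classical; see van der Vaart (1998, Chapter 8) for the theorems of Le Cam and Hájek, and Rissanen (1986) for cumulative loss. They do not constrain movement. Movement has been studied for adversarial inputs by Sherman and Koren (2021) in online convex optimization and by Woodruff and Zhou (2026) in low-rank approximation. There the criterion is regret or approximation error.

The closest work in method is Cai, Rosenbaum and Tankov (2017). They use occupation measures to obtain pathwise lower bounds for tracking an observed semimartingale under quadratic, proportional and fixed costs, and we borrow this approach. Their costs tend to zero, so the local problem is the control of a Brownian motion. Here the target is unobserved and the efficiency level is fixed. The local process then has an outward drift, which changes the frontiers and creates a positive minimal speed. The shapes of our optimal rules are familiar from control theory: partial adjustment (Gârleanu and Pedersen, 2013), reflection with smooth fit (Beneš et al., 1980) and event-triggered resetting (Åström and Bernhardsson, 2002). A recent preprint of Nguyen (2026) concerns Bayesian efficiency under adjustment costs and may be closer in its question. Its full text was not available to us, so we cannot rule out some overlap.

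Section 2 states the bounds and the algorithms. Section 3 evaluates the constants in an example, and Section 4 concludes. The proofs are in the Appendix.

## 2. Movement and Efficiency of Online Learners

We begin with the batch estimate. Let $I_1,\dots,I_H$ be fixed slices and $\boldsymbol\Sigma=\mathrm{cov}(\mathbf x)$. The kernel matrix of Cai, Li and Zhu (2020) is
$$\mathbf M=\sum_{h=1}^H\mathbf m_h\mathbf m_h^\top,\qquad \mathbf m_h=\boldsymbol\Sigma^{-1}\mathrm{cov}\{\mathbf x,1(Y\in I_h)\}.$$
Let $\widehat{\mathbf M}_t$ be its sample version from $t$ observations. We identify a subspace with its orthogonal projector. The projectors of rank $K<p$ form a compact manifold $\mathbb G$ of dimension $d=K(p-K)$ in the space $\mathbb E$ of symmetric matrices. We use the norm $|A|^2=\mathrm{tr}(A^2)/2$, so that the squared distance between two subspaces is the sum of the squared sines of their principal angles. Write $\mathcal P(A)$ for the projector on the $K$ leading eigenvectors of $A$. The target is $\psi=\mathcal P(\mathbf M)$ and the batch estimate is $\widehat\psi_t=\mathcal P(\widehat{\mathbf M}_t)$. Ties and singular cases are resolved arbitrarily.

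A *learner* is any sequence $T_t\in\mathbb G$ in which $T_t$ is a function of the first $t$ observations and of an independent random seed. Its step is $\delta_t=T_t-T_{t-1}$. For a sequence $a_t$, define the logarithmic average
$$\langle a_t\rangle_n=\frac1{\log n}\sum_{t=2}^n\frac{a_t}{t},$$
which gives equal weight to each doubling of the sample size. The *risk* and the *squared speed* of the learner are
$$R_n=\langle t|T_t-\psi|^2\rangle_n,\qquad V_n=\langle t^3|\delta_t|^2\rangle_n .$$

Suppose that the observations are i.i.d. from $P_\theta$, and let $\pi$ be a probability measure on the parameter space. We use two conditions.

**(C1)** Under each $P_\theta$, almost surely, $\widehat\psi_t=\psi+t^{-1}\sum_{i\le t}\xi_i+o(t^{-1/2})$. Here $\xi_i=\xi_\theta(\mathbf x_i,Y_i)$ is centered, has a finite fourth moment, and lies in the tangent space $\mathcal T$ of $\mathbb G$ at $\psi$. Its covariance $\Omega$ is nonsingular on $\mathcal T$.

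**(C2)** When $\theta$ is drawn from $\pi$, the posterior law of $\sqrt t(\widehat\psi_t-\psi)$ converges weakly to $\mathcal N(0,\Omega)$ almost surely. Moreover, $\sup_tE\sqrt t|\widehat\psi_t-\psi|<\infty$.

Condition (C2) expresses the efficiency of the batch estimate, whose limiting risk is $\sigma^2=E|\xi_1|^2$. From now on, *almost surely* means with $P_\theta$-probability one for $\pi$-almost every $\theta$. An exceptional set of parameters is unavoidable, as a constant learner shows.

Our main example is the following normal inverse model. Fix $\boldsymbol\mu_1,\dots,\boldsymbol\mu_H\in\mathbb R^K$ with sum zero and
$$H^{-1}\sum_h\boldsymbol\mu_h\boldsymbol\mu_h^\top=\boldsymbol\Lambda=\mathrm{diag}(\ell_1,\dots,\ell_K),\qquad 0<\ell_j<1 .$$
Fix a law of $Y$ that gives probability $1/H$ to each slice, and let
$$\mathbf x\mid Y\sim\mathcal N(\mathbf B\boldsymbol\mu_h,\ \mathbf I_p-\mathbf B\boldsymbol\Lambda\mathbf B^\top)\quad\text{for }Y\in I_h. \tag{1}$$
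The parameter is $\mathbf B$, with $\mathbf B^\top\mathbf B=\mathbf I_K$, and $\pi$ is its uniform distribution. The linearity condition holds, the central subspace is $\mathrm{span}(\mathbf B)$, and the nonzero eigenvalues of $\mathbf M$ are $\lambda_j=\ell_j/H$.

**Proposition 1** *Model (1) satisfies (C1) and (C2), with $\sigma^2=\sum_j\sigma_j^2$ and $\sigma_j^2=(p-K)(1-\ell_j)/\ell_j$.*

This reflects the known relation between sliced inverse regression and maximum likelihood in normal inverse models (Cook and Forzani, 2008).

### 2.1 The Frontier for Squared Speed

**Theorem 2** *Under (C1) and (C2), every learner has the following properties almost surely.*

*(i) For all $a>1$,*
$$\liminf_{n\to\infty}\{V_n+a(a-1)R_n\}\ge a^2\sigma^2. \tag{2}$$
*Consequently, every finite limit point $(R,V)$ of $(R_n,V_n)$ satisfies*
$$R>\sigma^2,\qquad V\ge\begin{cases}\dfrac{R^2}{4(R-\sigma^2)},&R\le2\sigma^2,\\[2mm] \sigma^2,&R\ge2\sigma^2.\end{cases} \tag{3}$$

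*(ii) If $(R_n,V_n)$ has a finite limit with $V+a(a-1)R=a^2\sigma^2$ for some $a\ge1$, then*
$$\Big\langle\min\Big\{1,\ t^{3/2}\big|\delta_t-\tfrac at(\widehat\psi_t-T_t)\big|\Big\}\Big\rangle_n\to0 .$$

*In addition, the following holds for almost every $\theta$. If $T_t\to\psi$ in probability and $V=\limsup t^3E_\theta|\delta_t|^2$ is finite, then $R=\limsup tE_\theta|T_t-\psi|^2$ is finite and $(R,V)$ satisfies (3).*

Thus the efficient variance bounds the squared speed of a consistent learner from below, as well as its risk. Part (ii) says that each point of the frontier is reached by essentially one update rule. The next algorithm implements that rule on the kernel matrix.

**Algorithm 1** Weighted kernel averaging with gain $a\ge1$

1. At a time $t_0>\max(a,p)$, set $\boldsymbol\Gamma_{t_0}=\widehat{\mathbf M}_{t_0}$.
2. For $t>t_0$, set $\boldsymbol\Gamma_t=\boldsymbol\Gamma_{t-1}+(a/t)(\widehat{\mathbf M}_t-\boldsymbol\Gamma_{t-1})$.
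3. Output $T_t=\mathcal P(\boldsymbol\Gamma_t)$.

For $a=1$, and up to initialization, $\boldsymbol\Gamma_t$ is the averaged kernel of Cai, Li and Zhu (2020). We analyze its exact eigenspace, which their perturbation recursion is designed to approximate. Their gradient learner outputs the span of $\mathbf B_t$, obtained by orthonormalizing the columns of
$$\{\mathbf I_p+(\gamma/t)\widehat{\mathbf M}_{t-1}\}\mathbf B_{t-1}. \tag{4}$$

**Theorem 3** *Assume model (1).*

*(i) For Algorithm 1, almost surely,*
$$R_n\to\frac{2a}{2a-1}\sigma^2,\qquad V_n\to\frac{a^2}{2a-1}\sigma^2 .$$

*(ii) Suppose that $a_j=\gamma\lambda_j\ge1$ for all $j$. Almost surely on the event that the learner (4) converges to $\psi$,*
$$R_n\to\sum_j\frac{2a_j}{2a_j-1}\sigma_j^2,\qquad V_n\to\sum_j\frac{a_j^2}{2a_j-1}\sigma_j^2 .$$

As $a$ ranges over $[1,\infty)$, the limits in (i) give equality in (3) at every $R\in(\sigma^2,2\sigma^2]$. The limits in (ii) satisfy
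$$V+a(a-1)R-a^2\sigma^2=\sum_j\frac{(a_j-a)^2}{2a_j-1}\sigma_j^2 .$$
They therefore lie on the frontier exactly when all $\lambda_j$ are equal. In particular, for $K=1$ no learner can lower one of these two limits without raising the other.

### 2.2 The Shape of the Error

We now standardize distances. Let $\widetilde\Omega$ equal $\Omega$ on $\mathcal T$ and $\sigma^2/d$ times the identity on $\mathcal T^\perp$. The *information norm* is defined by $\|u\|^2=u\cdot\widetilde\Omega^{-1}u$. Let $R_n^*$ and $V_n^*$ be the risk and squared speed in this norm. The batch risk is then $d$. In model (1) with $K=1$ we have $\|u\|=\sqrt d\,|u|/\sigma$, so this is only a change of units. We identify $(\mathcal T,\|\cdot\|)$ with $\mathbb R^d$.

The *logarithmic empirical law* of a sequence up to time $n$ gives its $t$-th term a probability proportional to $1/t$. For a law $\nu$ with weakly differentiable density $\rho$, write $J(\nu)=\int\|\nabla\rho\|^2/\rho$.

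**Theorem 4** *Under (C1) and (C2), every learner has the following property almost surely. Take any subsequence along which $R_n^*$ is bounded, $V_n^*\to V^*<\infty$, and the logarithmic empirical law of $\sqrt t(T_t-\psi)$ converges. Then the limit is a convolution $\mathcal N(0,\mathbf I_d)*\nu$, where $\nu$ has a density on $\mathbb R^d$ and*
$$4V^*\ge J(\nu)+2d+\int\|u\|^2\,d\nu(u). \tag{5}$$

The classical convolution theorem puts no restriction on the factor $\nu$, and efficiency corresponds to a point mass at zero. By (5), a learner of finite squared speed cannot give $\nu$ even an atom. Since $J(\nu)\int\|u\|^2d\nu\ge d^2$, inequality (5) refines the version of (3) in the information norm.

### 2.3 Path Length and the Number of Revisions

Two other measures of movement are
$$L_n=\langle t^{3/2}\|\delta_t\|\rangle_n,\qquad N_n=\frac{\#\{2\le t\le n:\delta_t\ne0\}}{\log n}.$$
The first is the normalized path length and the second counts revisions. Both can stay bounded while $V_n\to\infty$, so Theorem 2 does not control them. Their frontiers are described by one function:
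$$k(x)=\int_0^1s^{d-1}e^{-x^2(1-s^2)/2}\,ds,\qquad \tau(x)=\int_0^x2yk(y)\,dy .$$
Let $r_*$ be the first positive zero of $\tau''$, which exists by Lemma 10. The matching algorithms need one more condition.

**(C3)** There are Euclidean norms $\|\cdot\|_t$, computed from the first $t$ observations, that converge to $\|\cdot\|$ almost surely.

In model (1), $\widetilde\Omega$ is a continuous function of the rank-$K$ matrix $\mathbf M$; see Appendix B. Substituting the best rank-$K$ approximation of $\widehat{\mathbf M}_t$ therefore gives (C3).

**Algorithm 2** Threshold rules with radius $r>0$

1. If $\sqrt t\,\|T_{t-1}-\widehat\psi_t\|_t\le r$, set $T_t=T_{t-1}$.
2. Otherwise apply one of the following rules, the same one at all times.
   - *Dragging:* follow a shortest geodesic from $T_{t-1}$ to $\widehat\psi_t$, and stop at the first point $T_t$ with $\sqrt t\,\|T_t-\widehat\psi_t\|_t=r$.
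   - *Resetting:* set $T_t=\widehat\psi_t$.

**Theorem 5** *Under (C1) and (C2), every learner satisfies, almost surely,*
$$\liminf_n\Big[\tfrac12\tau''(r)R_n^*+\{\tau'(r)-r\tau''(r)\}L_n\Big]\ge1\quad\text{for all }0<r<r_*, \tag{6}$$
$$\liminf_n\Big[k(r)R_n^*+\{\tau(r)-r^2k(r)\}N_n\Big]\ge1\quad\text{for all }r>0. \tag{7}$$
*All four coefficients are positive. If (C3) also holds, then for each $r>0$, almost surely,*
$$(R_n^*,L_n)\to\frac{(2r,\,1)}{\tau'(r)}\ \text{ for dragging},\qquad (R_n^*,N_n)\to\frac{(r^2,\,1)}{\tau(r)}\ \text{ for resetting}. \tag{8}$$
*These limits give equality in (6) and (7), respectively.*

Letting $r\uparrow r_*$ in (6) shows that a learner of bounded risk has $\liminf L_n\ge1/\tau'(r_*)$. Dragging with radius $r_*$ attains this value.

Near efficiency, we can use the expansion $k(x)=1/d-x^2/\{d(d+2)\}+O(x^4)$. At $1+\varepsilon$ times the batch risk, as $\varepsilon\to0$, the least possible movements are
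$$V\sim\frac{\sigma^2}{4\varepsilon},\qquad L\sim\frac{d}{2\sqrt{(d+2)\varepsilon}},\qquad N\sim\frac{d}{2(d+2)\varepsilon}.$$
The last constant stays below $1/2$ in every dimension.

### 2.4 An Extension

The proofs of Theorems 2, 4 and 5 do not use the form of $\mathbf M$. They apply to any target and batch estimate that satisfy the stated conditions, with $\mathbb G$ either a Euclidean space or a compact connected smooth submanifold of one. To attain (3) in this generality, replace $\widehat{\mathbf M}_t$ in Algorithm 1 by $\widehat\psi_t$, and $\mathcal P$ by the nearest-point map onto $\mathbb G$. The proof of Theorem 3(i) is unchanged.

## 3. Numerical Illustration

Take model (1) with $p=3$ and $K=1$. Then $d=2$ and $\tau'(r)=2(1-e^{-r^2/2})/r$, which gives $r_*\approx1.585$. Appendix D shows that Algorithm 1 has limiting length $a\{\pi/(4a-2)\}^{1/2}$ in this case. Table 1 evaluates the formulas; no simulation is involved.

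Table 1: Least movement when the risk is at most a given multiple of the batch risk. The last column uses the gain at which Algorithm 1 has exactly that risk.

| risk ratio | least $V/\sigma^2$ | least $N$ | least $L$ | $L$ of Algorithm 1 |
|---|---|---|---|---|
| 1.10 | 3.03 | 2.78 | 1.77 | 2.18 |
| 1.25 | 1.56 | 1.28 | 1.30 | 1.57 |
| 1.50 | 1.13 | 0.77 | 1.13 | 1.33 |
| 2.00 | 1.00 | 0.52 | 1.11 | 1.25 |

Kernel averaging is optimal for squared speed, but in these four cases its path is 13 to 23 percent longer than necessary.

## 4. Concluding Remarks

Under (C1) and (C2), steps of order $t^{-3/2}$ and batch efficiency are incompatible at almost every parameter. In model (1), the averaged kernel of Cai, Li and Zhu (2020) has the smallest possible squared speed, and it pays for this with twice the batch risk. For other designs, sliced inverse regression may itself be inefficient. The bounds then apply with an efficient estimate satisfying (C1) and (C2) in its place, and we make no optimality claim for kernel averaging. Finite samples and growing dimension are not treated here.

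## Appendix A. Technical Lemmas

The letter $C$ denotes constants that may change from line to line. Bars denote sample means, and $\epsilon_t=(t^{-1}\log\log t)^{1/2}$. We use the law of the iterated logarithm without further comment. The first lemma is the standard argument for almost sure central limit theorems (Lacey and Philipp, 1990).

**Lemma 6** *Suppose that $\eta_t\ge-C$ and $|E\eta_s\eta_t|\le C(s/t)^\kappa$ for $s\le t$, where $\kappa>0$. Then $\langle\eta_t\rangle_n\to0$ with probability one.*

*Proof* Summing the bound gives $E\langle\eta_t\rangle_n^2\le C/\log n$. The Borel–Cantelli lemma yields convergence along $n_j=\lceil e^{j^2}\rceil$. The sums $\sum_{t\le n}(\eta_t+C)/t$ are nondecreasing and $\log n_{j+1}/\log n_j\to1$, so convergence holds along all $n$. ■

**Lemma 7** *Let $\zeta_i$ be i.i.d. centered vectors in a Euclidean space with finite fourth moment, and let $W\sim\mathcal N(0,\mathrm{cov}\,\zeta_1)$. Then $\langle t|\bar\zeta_t|^2\rangle_n\to E|W|^2$ with probability one. Further, let $a\ge1$ and suppose that, on some event,*
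$$y_t-y_{t-1}=(a/t)(\bar\zeta_t-y_{t-1})+o(t^{-3/2}). \tag{9}$$
*Then, with probability one on that event, $y_t=O(\epsilon_t)$ and, for $q=1,2$,*
$$\langle t|y_t|^2\rangle_n\to\frac{2a}{2a-1}E|W|^2,\qquad \big\langle|t^{3/2}(y_t-y_{t-1})|^q\big\rangle_n\to\Big(\frac a{\sqrt{2a-1}}\Big)^qE|W|^q .$$

*Proof* For $j>a$ we have $\prod_{i=j+1}^t(1-a/i)=(j/t)^a\{1+O(1/j)\}$. Solving (9) gives $y_t=O(\epsilon_t)$. It also shows that the initial value and the remainder contribute $o(t^{-1/2})$ to $y_t$, which does not affect the limits. We may therefore set both to zero. Then
$$y_t=t^{-1}\sum_{i\le t}b_{ti}\zeta_i,\qquad 0\le b_{ti}\le C\{1+\log(t/i)\},\qquad b_{t,\lceil xt\rceil}\to\beta(x)=a\int_x^1s^{a-2}ds .$$
Direct integration over $(0,1)$ gives $\int\beta=1$ and $\int\beta^2=2a/(2a-1)$, so $\int(1-\beta)^2=1/(2a-1)$. Also,
$$t^{3/2}(y_t-y_{t-1})=a(1-a/t)^{-1}\sqrt t(\bar\zeta_t-y_t).$$

Let $X_t$ be any one of $\sqrt t\bar\zeta_t$, $\sqrt ty_t$ and $\sqrt t(\bar\zeta_t-y_t)$. Then $X_t=\sum_ic_{ti}\zeta_i$, with $\max_i|c_{ti}|\to0$ and $\sum_{i\le s}c_{ti}^2\le C(s/t)^{1/2}$. The central limit theorem and the bounded fourth moments show that $E|X_t|^q$ converges to the corresponding normal moment.

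For $s\le t$, let $X'$ be the part of $X_t$ with $i>s$. It is independent of $X_s$, and $X_t-X'$ has $L^4$ norm at most $C(s/t)^{1/4}$. Hence $|X_t|^q-|X'|^q$ has $L^2$ norm at most $C(s/t)^{1/4}$, and the same bound holds for $|\mathrm{cov}(|X_s|^q,|X_t|^q)|$. Apply Lemma 6 to $|X_t|^q-E|X_t|^q$. ■

For the next two lemmas, assume (C1) and (C2) and fix a learner. Define
$$Z_t=\sqrt t\,\bar\xi_t,\qquad U_t=\sqrt t(T_t-\psi)-Z_t,\qquad v_t=t^{3/2}\delta_t,\qquad U_t^-=U_t-v_t/t .$$
Up to $o(1)$, $U_t^-$ and $U_t$ are the scaled differences between the learner and the batch estimate before and after the $t$-th step. Let $\mathcal F_t$ be generated by the seed and the first $t$ observations.

**Lemma 8** *The following statements hold almost surely.*

*(i) For every continuous vector field $\phi$ of compact support, $\langle Z_t\cdot\phi(U_t)\rangle_n\to0$.*

*(ii) Along any subsequence with $R_n$ bounded, the logarithmic empirical laws of $(Z_t,U_t)$ are tight. In each limit, $Z\sim\mathcal N(0,\Omega)$ is independent of $U$, and $U\in\mathcal T$. Along the subsequence defining that limit,*
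$$\liminf R_n\ge\sigma^2+E|U|^2,\qquad \liminf R_n^*\ge d+E\|U\|^2 .$$

*Proof* Draw $\theta$ from $\pi$. Put $\widehat Z_t=\sqrt t(\widehat\psi_t-\psi)$ and $\widehat U_t=\sqrt t(T_t-\widehat\psi_t)$. For bounded Lipschitz scalar functions $\phi$ and $\chi$, let
$$\eta_t=\phi(\widehat U_t)\big[\chi(\widehat Z_t)-E\{\chi(\widehat Z_t)\mid\mathcal F_t\}\big].$$
Since $\widehat U_t$ is $\mathcal F_t$-measurable, $E(\eta_t\mid\mathcal F_t)=0$. For $s\le t$,
$$\widehat Z_s=\sqrt s(\widehat\psi_s-\widehat\psi_t)+\sqrt{s/t}\,\widehat Z_t .$$
Thus $\eta_s$ differs from a bounded $\mathcal F_t$-measurable variable by at most $C\sqrt{s/t}\,|\widehat Z_t|$. By (C2), $|E\eta_s\eta_t|\le C\sqrt{s/t}$, so Lemma 6 applies.

By (C2) again, $E\{\chi(\widehat Z_t)\mid\mathcal F_t\}\to\int\chi\,d\mathcal N(0,\Omega)$. By (C1), $\widehat Z_t-Z_t\to0$ and $\widehat U_t-U_t\to0$. Therefore
$$\Big\langle\phi(U_t)\Big\{\chi(Z_t)-\int\chi\,d\mathcal N(0,\Omega)\Big\}\Big\rangle_n\to0. \tag{10}$$
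Using countable dense families, we obtain (10) simultaneously for all continuous $\phi$ and $\chi$ of compact support. By Fubini's theorem this holds $P_\theta$-almost surely for almost every $\theta$.

Lemma 7 gives $\langle|Z_t|^2\rangle_n\to\sigma^2$. For (i), apply (10) to the coordinates of $z$ multiplied by a radial cutoff equal to one on $|z|\le A$. These functions are odd, so their normal means vanish. The truncation error is at most $C\langle|Z_t|^2\rangle_n/A$. Now let $A\to\infty$.

In (ii), tightness follows from the bounded second moments, and (10) gives the law of $Z$ and its independence of $U$. The distance from $U_t$ to $\mathcal T$ is at most $C\sqrt t|T_t-\psi|^2$. Its logarithmic average tends to zero when $R_n$ is bounded, so $U\in\mathcal T$. The last two inequalities follow from the lower semicontinuity of second moments under weak convergence. ■

Call $f\in C^2(\mathbb E)$ a *test function* if it is constant outside a compact set, and put
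$$\mathcal Af(u)=\tfrac12\mathrm{tr}\{\Omega\nabla^2f(u)\}+\tfrac12u\cdot\nabla f(u).$$
This operator depends only on the law of $\xi_1$, and not on the choice of inner product.

**Lemma 9** *For almost every $\theta$ and each test function $f$, which may depend on $\theta$, with $P_\theta$-probability one,*
$$\big\langle t\{f(U_t^-)-f(U_t)\}\big\rangle_n-\langle\mathcal Af(U_t)\rangle_n\to0. \tag{11}$$

*Proof* Fix a $\theta$ for which Lemma 8 holds, and work under $P_\theta$. The recursion for a sample mean gives
$$U_{t+1}^-=W_t-\frac{\xi_{t+1}}{\sqrt{t+1}},\qquad W_t=\sqrt{1+1/t}\;U_t+\frac{Z_t}{\sqrt{t(t+1)}} .$$
Recall that $Z_t=O(\sqrt{\log\log t})$. If $U_t$ lies outside a sufficiently large fixed ball and $t$ is large, then $f(W_t)=f(U_t)$ and $\nabla f(U_t)=0$. Inside the ball we use Taylor's formula. In both cases,
$$f(W_t)-f(U_t)=t^{-1}(U_t/2+Z_t)\cdot\nabla f(U_t)+o(1/t).$$
The variable $\xi_{t+1}$ is centered and independent of $\mathcal F_t$, and $\nabla^2f$ is bounded and uniformly continuous. Taylor's formula and dominated convergence give
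$$E\{f(U_{t+1}^-)\mid\mathcal F_t\}-f(W_t)=(2t)^{-1}\mathrm{tr}\{\Omega\nabla^2f(U_t)\}+o(1/t).$$

Since $f$ is Lipschitz, the martingale differences $f(U_{t+1}^-)-E\{f(U_{t+1}^-)\mid\mathcal F_t\}$ have variance at most $C/t$. As $\sum1/(t\log^2t)<\infty$, their partial sums are $o(\log n)$, by martingale convergence and Kronecker's lemma. Hence
$$\frac1{\log n}\sum_{t<n}\{f(U_{t+1}^-)-f(U_t)\}=\langle\mathcal Af(U_t)+Z_t\cdot\nabla f(U_t)\rangle_n+o(1).$$
The sum on the left differs from $\sum_{t=2}^n\{f(U_t^-)-f(U_t)\}$ by a bounded amount. Lemma 8(i) removes the term containing $Z_t$. ■

For $x>0$ let $b(x)=(d-1)/x+x$ and $\mathcal Dg=(g'+bg)/2$. If $f(u)=F(\|u\|)$, then $\mathcal Af(u)=\mathcal DF'(\|u\|)$ on $\mathcal T$, with the value at zero given by continuity.

**Lemma 10** *We have $\mathcal D\tau'=1$ and $\mathcal D(2x)=d+x^2$. The function $k$ is strictly decreasing. The number $r_*$ is finite, and $\tau'''<0$ on $(0,r_*)$.*

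*Proof* Put $y=\tau'$, so that $y(x)=2x^{1-d}e^{-x^2/2}\int_0^xs^{d-1}e^{s^2/2}ds$. Differentiation gives $y'+by=2$. The second identity and the monotonicity of $k$ are immediate. We have $y(0)=0$, $y'(0)=2/d$, and $0<y(x)\le2x\int_0^1e^{-x^2(1-s)/2}ds\le4/x$ for $x>0$. Thus $r_*$ is finite.

The expansion of $k$ shows that $y''<0$ just to the right of zero. Suppose that $y''$ has a first positive zero $x_0<r_*$. At $x_0$ we have $y'>0$ and $y'''\ge0$. Differentiating $y'+by=2$ once gives $b'y=-by'<0$ at $x_0$, and hence $x_0^2<d-1$. Differentiating again gives
$$y'''=-2b'y'-b''y=\frac yb\{2(b')^2-bb''\}=\frac{2y}b\Big\{1-\frac{3(d-1)}{x_0^2}\Big\}<0,$$
a contradiction. ■

## Appendix B. Proof of Proposition 1

Complete $\mathbf B$ to an orthogonal matrix $(\mathbf B,\mathbf B_\perp)$. Put $\mathbf z=\mathbf B^\top\mathbf x$, $\mathbf w=\mathbf B_\perp^\top\mathbf x$, and $\mathbf e=\boldsymbol\mu_h-\boldsymbol\Lambda\mathbf z$ when $Y\in I_h$. Then $\mathbf w$ is standard normal and independent of $(\mathbf z,Y)$. Moreover,
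$$E\mathbf x=0,\qquad\boldsymbol\Sigma=\mathbf I_p,\qquad E\mathbf e\mathbf e^\top=\boldsymbol\Lambda(\mathbf I-\boldsymbol\Lambda),\qquad \mathbf m_h=\mathbf B\boldsymbol\mu_h/H,\qquad \mathbf M=\mathbf B\boldsymbol\Lambda\mathbf B^\top/H .$$
The map $\iota(\mathbf G)=\mathbf B_\perp\mathbf G\mathbf B^\top+\mathbf B\mathbf G^\top\mathbf B_\perp^\top$ is an isometry from the $(p-K)\times K$ matrices, with the Frobenius norm, onto $\mathcal T$.

*Condition (C1).* Both $\widehat{\mathbf M}_t$ and $\widehat\psi_t$ are functions of finitely many sample moments, smooth near the population values. Their linear expansions therefore have remainders $O(\epsilon_t^2)$. The influence function of $\widehat{\mathbf m}_h$ is $\mathbf x\{1(Y\in I_h)-1/H-\mathbf m_h^\top\mathbf x\}$. It follows that the influence function $\zeta$ of $\widehat{\mathbf M}_t$ satisfies $\mathbf B_\perp^\top\zeta\mathbf B=\mathbf w\mathbf e^\top/H$. The derivative of $\mathcal P$ at $\mathbf M$ is $\dot{\mathcal P}\zeta=\iota(H\mathbf B_\perp^\top\zeta\mathbf B\boldsymbol\Lambda^{-1})$. Thus (C1) holds with
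$$\xi=\iota(\boldsymbol\Xi),\qquad\boldsymbol\Xi=\mathbf w\mathbf e^\top\boldsymbol\Lambda^{-1}. \tag{12}$$
The entries of $\boldsymbol\Xi$ are uncorrelated, with variance $(1-\ell_j)/\ell_j$ in column $j$. This gives $\sigma^2$. It also gives $\|u\|^2=\mathrm{tr}\{u^2H\mathbf M(\mathbf I-H\mathbf M)^{-1}\}$ for $u\in\mathcal T$, which shows the continuity used for (C3).

*Condition (C2).* As $\widehat\psi_t$ is bounded and locally Lipschitz in the sample moments, $|\widehat\psi_t-\psi|$ is at most $C$ times their error. The constant is uniform in $\mathbf B$ by compactness. This proves the moment bound.

Up to terms free of $\mathbf B$, the log density is
$$\tfrac12\mathbf z^\top\mathbf z-\tfrac12(\mathbf z-\boldsymbol\mu_h)^\top(\mathbf I-\boldsymbol\Lambda)^{-1}(\mathbf z-\boldsymbol\mu_h).$$
Use local coordinates $\vartheta=(\mathbf A,\mathbf G)$, with $\mathbf A$ skew-symmetric, in which $\mathbf B$ changes to first order by $\mathbf B\mathbf A+\mathbf B_\perp\mathbf G$. The derivative of $\psi$ is $\iota(\mathbf G)$, and the directional score is
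$$(\mathbf A^\top\mathbf z+\mathbf G^\top\mathbf w)^\top(\mathbf I-\boldsymbol\Lambda)^{-1}\mathbf e .$$
Because $\mathbf w$ is centered and independent of $(\mathbf z,Y)$, the information matrix $\mathcal I$ is block diagonal. It is nonsingular, since a vanishing score would force the derivative of every slice mean $\mathbf B\boldsymbol\mu_h$ to vanish, and the $\boldsymbol\mu_h$ span $\mathbb R^K$. The slice means also identify $\mathbf B$. The $\mathbf G$-component of $\mathcal I^{-1}$ times the score is exactly $\boldsymbol\Xi$.

Let $Q_t$ be the average log likelihood. It is a polynomial in the parameter whose coefficients are sample means. Hence it is within $O(\epsilon_t)$ of its expectation in $C^3$ on the compact parameter space. That expectation has a unique maximum, at $\vartheta=0$, with Hessian $-\mathcal I$. The maximizer of $Q_t$ is therefore
$$\widehat\vartheta_t=\mathcal I^{-1}\nabla Q_t(0)+O(\epsilon_t^2),$$
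and (12) gives $\psi(\widehat\vartheta_t)-\widehat\psi_t=o(t^{-1/2})$.

Furthermore, $t\{Q_t(\widehat\vartheta_t+s/\sqrt t)-Q_t(\widehat\vartheta_t)\}\to-s^\top\mathcal Is/2$. For large $t$ and some $c>0$, this log likelihood ratio is at most $-c|s|^2$ on a fixed neighborhood of the true parameter, and at most $-ct$ outside it. The prior density is continuous and positive. By dominated convergence, the posterior law of $\sqrt t(\vartheta-\widehat\vartheta_t)$ tends to $\mathcal N(0,\mathcal I^{-1})$. The delta method gives (C2). ■

## Appendix C. Proofs of Theorems 2 and 4

Fix a sample path on which Lemma 8 holds and on which (11) holds for a countable family that is $C^2$-dense among the functions supported in each ball. Take a subsequence with $R_n$ and $V_n$ bounded. Pass to a further subsequence along which the logarithmic empirical law of $(Z_t,U_t,v_t)$ converges to the law of $(Z,U,v)$. Expectations of these three variables refer to this limit law, which has finite second moments.

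Taylor's formula gives
$$t\{f(U_t^-)-f(U_t)\}=-v_t\cdot\nabla f(U_t)+O(|v_t|^2/t).$$
Since $V_n$ is bounded, the logarithmic average of the remainder tends to zero, and the first term is uniformly integrable under the empirical laws. Thus (11) yields
$$E\{v\cdot\nabla f(U)+\mathcal Af(U)\}=0. \tag{13}$$
By density, (13) holds for all test functions.

Take $f(u)=A^2\varphi(|u|^2/A^2)$, where $\varphi$ is smooth, equals the identity on $[0,1]$, and is constant on $[2,\infty)$. Then $|\nabla f|\le C|u|$ and $|\nabla^2f|\le C$, uniformly in $A$. Letting $A\to\infty$ gives
$$2E(v\cdot U)=-(\sigma^2+E|U|^2). \tag{14}$$
Expanding $E|v+aU|^2$ and using (14), we obtain
$$E|v|^2+a(a-1)(\sigma^2+E|U|^2)=a^2\sigma^2+E|v+aU|^2. \tag{15}$$

*Proof of Theorem 2.* If the lower limit in (2) is finite, choose the subsequence to attain it. Both $R_n$ and $V_n$ are then bounded. Lemma 8(ii), the bound $\liminf V_n\ge E|v|^2$ and (15) prove (2).

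A finite limit point therefore satisfies $V\ge aR-a^2(R-\sigma^2)$ for all $a\ge1$, the case $a=1$ following by continuity. Letting $a\to\infty$ excludes $R\le\sigma^2$. The choice $a=1$ gives $V\ge\sigma^2$. If $R\le2\sigma^2$, the choice $a=R/\{2(R-\sigma^2)\}$ is allowed and gives the rest of (3).

Under the assumption of (ii), identity (15) forces $v+aU=0$ in every subsequential limit. Hence $\langle\min(1,|v_t+aU_t|)\rangle_n\to0$. This is the claim, because $U_t=\sqrt t(T_t-\widehat\psi_t)+o(1)$.

For the final assertion, consistency and Minkowski's inequality give
$$(E_\theta|T_t-\psi|^2)^{1/2}\le\sum_{s>t}(E_\theta|\delta_s|^2)^{1/2},$$
so $R\le4V<\infty$. Fatou's lemma applied to (2) gives $V+a(a-1)R\ge a^2\sigma^2$ for all $a>1$, and (3) follows as before. ■

*Proof of Theorem 4.* We use the following theorem of Bogachev and Röckner (1995). Suppose that a probability measure $\nu$ on $\mathbb R^d$ and a vector field $\beta\in L^2(\nu)$ satisfy $\int(\Delta f+\beta\cdot\nabla f)\,d\nu=0$ for all smooth $f$ of compact support. Then $\nu$ has a weakly differentiable density, and $J(\nu)\le\int\|\beta\|^2d\nu$.

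Work with the information inner product, and let $\nu$ be the law of $U$. Lemma 8(ii) gives the convolution. Let $\Pi$ be the projection on $\mathcal T$. Extend a smooth compactly supported function on $\mathcal T$ to a test function that equals $f(\Pi u)$ near $\mathcal T$. Then (13) is the hypothesis of the cited theorem, with $\beta(u)=E(U+2\Pi v\mid U=u)$. Jensen's inequality and (14), which holds in this norm with $d$ in place of $\sigma^2$, give
$$J(\nu)\le E\|U+2v\|^2=4E\|v\|^2-2d-E\|U\|^2 .$$
Since $E\|v\|^2\le V^*$, this proves (5). ■

## Appendix D. Proof of Theorem 3

(i) We have $\widehat{\mathbf M}_t-\mathbf M=\bar\zeta_t+o(t^{-1/2})$, with $\zeta$ as in Appendix B. Hence $y_t=\boldsymbol\Gamma_t-\mathbf M$ satisfies (9), so $y_t=O(\epsilon_t)$ and $y_t-y_{t-1}=O(\epsilon_t/t)$. By the smoothness of $\mathcal P$,
$$T_t-\psi=\dot{\mathcal P}y_t+O(\epsilon_t^2),\qquad \delta_t=\dot{\mathcal P}(y_t-y_{t-1})+O(\epsilon_t^2/t).$$
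Thus $T_t-\psi$ satisfies (9) with $\xi$ in place of $\zeta$, and Lemma 7 gives both limits. Applied in the information norm with $q=1$, it also gives
$$L_n\to a(2a-1)^{-1/2}E\|\mathcal N(0,\mathbf I_d)\|,$$
which was used in Section 3.

(ii) On the event of convergence, the estimated subspace is eventually the span of $\mathbf B+\mathbf B_\perp\mathbf G_t$, with $\mathbf G_t\to0$. Let $\mathbf M_{ij}$ be the blocks of $\widehat{\mathbf M}_{t-1}$ in the basis $(\mathbf B,\mathbf B_\perp)$. Writing $\mathbf G=\mathbf G_{t-1}$, the update (4) becomes
$$\mathbf G_t-\mathbf G=\frac\gamma t\big(\mathbf M_{21}+\mathbf M_{22}\mathbf G-\mathbf G\mathbf M_{11}-\mathbf G\mathbf M_{12}\mathbf G\big)\Big\{\mathbf I+\frac\gamma t(\mathbf M_{11}+\mathbf M_{12}\mathbf G)\Big\}^{-1}.$$
Let $\mathbf D=\boldsymbol\Lambda/H$. Then $\mathbf M_{11}=\mathbf D+O(\epsilon_t)$, and the other blocks are $O(\epsilon_t)$. It follows that $\mathbf G_t=\mathbf G_{t-1}(\mathbf I-\gamma\mathbf D/t)+O(\epsilon_t/t)$. Since every $a_j\ge1$, this implies $\mathbf G_t=O(\epsilon_t)$.

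Substitute this bound back and use $\mathbf M_{21}=\bar{\boldsymbol\Xi}_t\mathbf D+o(t^{-1/2})$. We find
$$\mathbf G_t-\mathbf G_{t-1}=(\gamma/t)(\bar{\boldsymbol\Xi}_t-\mathbf G_{t-1})\mathbf D+o(t^{-3/2}).$$
Column $j$ satisfies (9) with gain $a_j$ and total variance $\sigma_j^2$. The chart $\mathbf G\mapsto T$ is smooth, and its derivative at zero is the isometry $\iota$. Applying Lemma 7 to each column and summing completes the proof. ■

## Appendix E. Proof of Theorem 5

The coefficients are positive by Lemma 10. They are also continuous in $r$, so it suffices to prove (6) and (7) for rational $r$.

*Construction of test functions.* In each case we find $c>0$ and a bounded Lipschitz function $g\ge0$ such that
$$\mathcal Dg(x)+c(d+x^2)\ge1\qquad(x>0,\ x\ne r). \tag{16}$$
Set $g(x)=\tau'(x)-2cx$ on $[0,r]$ and $g(x)=g(r)$ for $x>r$. By Lemma 10, (16) is an equality on $(0,r)$.

For (6), choose $c=\tau''(r)/2$. Since $\tau''$ decreases on $[0,r]$, the function $g$ increases from zero to $g(r)=\tau'(r)-r\tau''(r)$. Also $g'(r)=0$, so $g$ is $C^1$. On $[r,\infty)$ the left side of (16) is
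$$\omega(x)=b(x)g(r)/2+c(d+x^2).$$
This function is convex and $\omega(r)=1$. Differentiating the equality on $(0,r)$ and letting $x\uparrow r$ gives $\omega'(r)=-\tau'''(r)/2\ge0$. Hence (16) holds.

For (7), choose $c=k(r)$. Then $g(x)=2x\{k(x)-k(r)\}\ge0$ on $[0,r]$, $g(r)=0$, and $\int_0^\infty g=\tau(r)-r^2k(r)$. Since $g'(r-)\le0$, the equality at $r-$ gives $c(d+r^2)\ge1$. Hence (16) holds again.

We now make $g$ compactly supported and $C^1$. In the first case, multiply it by a smooth cutoff that falls from one to zero on $[A,A+1]$. For large $A$ this preserves (16), because the new $\mathcal Dg$ is bounded below uniformly in $A$, while $cx^2\to\infty$. In the second case, round the corner at $r$ on a short interval, keeping $g\ge0$ and $g'\ge g'(r-)-\varepsilon$. For any $\varepsilon>0$, we can arrange that (16) holds with $1-\varepsilon$ on the right and that $\int g$ increases by at most $\varepsilon$. In both cases
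$$f(u)=\int_0^{\|u\|}g(x)\,dx$$
is a test function, because $\tau$ is a smooth function of $x^2$.

*Lower bounds.* Suppose that the lower limit in question is finite, and take a subsequence attaining it. Along this subsequence $R_n^*$ is bounded, and so is the relevant measure of movement. Pass to a limit $(Z,U)$ as in Lemma 8(ii). Since $U\in\mathcal T$, (11) and (16) give
$$\liminf\Big[cR_n^*+\big\langle t\{f(U_t^-)-f(U_t)\}\big\rangle_n\Big]\ge E\{c(d+\|U\|^2)+\mathcal Af(U)\}\ge1-\varepsilon .$$
On the other hand,
$$f(U_t^-)-f(U_t)\le\min\Big\{(\sup g)\sqrt t\,\|\delta_t\|,\ \Big(\int g\Big)1(\delta_t\ne0)\Big\}.$$
The first bound proves (6) and the second proves (7), after letting $\varepsilon\to0$ along a sequence.

*Attainment.* For either rule, (C1) and (C3) give $\|U_t\|\le r+o(1)$. Hence $T_t-\psi=O(\epsilon_t)$, and the distance from $U_t$ to $\mathcal T$ tends to zero. The recursion in the proof of Lemma 9 gives $U_t^--U_{t-1}\to0$. Therefore $\|U_t^-\|=r+o(1)$ at the times of a move.

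Let $f(u)=F(\|u\|)$ be a test function with $F(0)=0$. Under resetting, $U_t=o(1)$ after a move, so
$$f(U_t^-)-f(U_t)=\{F(r)+o(1)\}1(\delta_t\ne0).$$
Under dragging, the geodesic has length $O(t^{-1/2})$, so its direction is constant up to $o(1)$. At a move we thus have $\sqrt t\|\delta_t\|=o(1)$ and $\delta_t/\|\delta_t\|=-U_t^-/r+o(1)$. It follows that
$$f(U_t^-)-f(U_t)=\{F'(r)+o(1)\}\sqrt t\,\|\delta_t\| .$$

First take $F=\tau$ on $[0,r+1]$. Then $\mathcal Af(U_t)\to1$, and (11) gives $N_n\to1/\tau(r)$ for resetting and $L_n\to1/\tau'(r)$ for dragging. Next take $F(x)=x^2$ on $[0,r+1]$. Then (11) shows that $\langle d+\|U_t\|^2\rangle_n$ tends to $r^2/\tau(r)$ and $2r/\tau'(r)$, respectively. Finally, $U_t$ is bounded, so Lemmas 7 and 8(i) give
$$R_n^*=\langle\|Z_t+U_t\|^2\rangle_n=\langle d+\|U_t\|^2\rangle_n+o(1).$$
This proves (8). ■
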